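# The Trade-off between Anonymity and Expected Communication for Randomized OR Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study randomized OR algorithms in Zheng's model of low-latency anonymous communication, where the trade-off between anonymity and communication was left open. Take any connected multigraph with $n$ nodes and $m\ge2$ edges. We require that every set of at most $k$ tapped edges reveal at most $\epsilon$ bits about the sender beyond what is unavoidable. For all $k\ge1$ and $0\le\epsilon\le m^{-8}$, the least expected number of messages is

$$\sum_{e}\min\left\{1,\ \frac{k\ell}{\kappa_e(\kappa_e-k)_+}\right\},\qquad \ell=\min\{k,\ln(1/\epsilon)\},$$

up to a constant factor and an additive $O(n\log m)$. Here $\kappa_e$ is the edge connectivity between the ends of $e$. As in the original model, message length and local computation are unrestricted. The lower bound comes from the three-lines theorem. The algorithm uses no shared randomness and covers the case $\epsilon=0$.

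## 1 Introduction

An anonymous communication system lets a participant send a message without revealing who sent it. Chaum's dining cryptographers protocol [8] achieves this even against an adversary with unlimited computing power. The price is cover traffic, and we ask how much of it a given network needs.

Zheng [21] abstracts a low-latency system as a distributed algorithm for OR, watched by an adversary who taps some edges. That paper proves trade-offs between leakage and communication for deterministic algorithms. Its treatment of the randomized trade-off stops at two nodes joined by parallel edges. There the problem becomes one of sharing a one-bit secret, and Shannon-type inequalities give only a constant lower bound, even if half of the edges are tapped and nothing may leak.

The closest earlier bound on messages is that of Chor and Kushilevitz [9]. With a fixed communication pattern on the complete network, addition that is private against $k$ parties takes about $n(k+1)/2$ messages. Lower bounds for mix networks and onion routing [1, 10, 15] concern other models. In secret sharing, there are bounds on alphabet size [4], on the sparsity of shares when one share is observed [3], and on distributions with equal $k$-wise marginals [5, 6, 20]. These results assume one dealer who produces all the shares, and a network has no such dealer. We know of no earlier determination of the randomized trade-off.

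### 1.1 Modeling

**Anonymity.** One uniformly random node, the *initiator*, holds the input 1. An adversary who taps a set $F$ of edges always learns which component of $G-F$ contains it. We call an algorithm *$(k,\epsilon)$-anonymous* if no set of at most $k$ edges reveals more than $\epsilon$ further bits.

**Communication.** We count non-empty messages in expectation, which is the average-case measure of [21]. Let $\beta^*(G,k,\epsilon)$ be the infimum of this count over all $(k,\epsilon)$-anonymous OR algorithms on $G$.

### 1.2 Contribution

Let $\kappa_e$ be the size of a smallest cut containing the edge $e$. Put

$$\ell=\min\{k,\ln(1/\epsilon)\},\qquad \Gamma=\sum_{e\in E}\min\left\{1,\frac{k\ell}{\kappa_e(\kappa_e-k)_+}\right\},$$

where $x_+=\max\{x,0\}$ and division by zero gives $+\infty$.

**Theorem 1.1.** *There are absolute constants $c_1,c_2>0$ such that, for every connected multigraph $G$ with $n$ nodes and $m\ge2$ edges, every integer $k\ge1$ and every $0\le\epsilon\le m^{-8}$,*

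$$c_1\Gamma-n\ \le\ \beta^*(G,k,\epsilon)\ \le\ c_2(\Gamma+n\log m).$$

Thus $\beta^*=\Theta(\Gamma)$ whenever $\Gamma$ exceeds a suitable constant times $n\log m$. We give two examples.

- On the complete graph with $k\le n/2$ we have $\Gamma=\Theta(k\ell)$. Zero leakage against $k=n^{2/3}$ taps therefore costs $\Theta(n^{4/3})$ messages. An algorithm that always uses the same edges needs $k+1$ of them at each node, hence $\Omega(n^{5/3})$ messages.
- The degrees do not determine the cost. Take a cycle of even length $n\ge4$ whose bundles of parallel edges alternate in size between $k$ and $k^2$. At $\epsilon=0$ it has $\Gamma=\Theta(nk)$. The cycle with the same degrees and equal bundles has $\Gamma=n/2$.

Section 3 proves the lower bound. Its main tool, Lemma 3.1, bounds the adversary's advantage in terms of how often each edge of a cut is used. It adapts the complex-analytic method of lossy population recovery [11, 16, 18].

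Section 4 proves the upper bound. We run Chaum's protocol with sparse random keys, which leaves a small bias on each of exponentially many cuts. The main step, Proposition 4.2, cancels all these biases exactly by means of a broadcast that almost never takes place.

## 2 Preliminaries

### 2.1 Computational Model

We use the synchronous model of [21]. The graph $G=(V,E)$ is known to all nodes and may have parallel edges but no loops. Messages are finite strings. Each node has private randomness and unrestricted local computation, so it can sample any finite distribution exactly.

The *history* of an edge lists its non-empty messages with their rounds and directions. We write $\bot$ for the empty history and call an edge *active* if its history is not $\bot$.

In an *OR algorithm*, each node of a non-empty target set outputs the OR of all input bits within a bounded number of rounds. This must hold for all inputs and all random choices. Our lower bound holds for every target set, and our algorithms have target set $V$.

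Let $I_v$ be the input in which only $v$ holds 1, and let $\boldsymbol I$ be uniform on $\{I_v:v\in V\}$. The expected number of non-empty messages of $\Pi$ on $\boldsymbol I$ is denoted by $\beta(\Pi)$. We write $\log$ for $\log_2$.

### 2.2 Threat Model and Anonymity Metric

Let $\boldsymbol O_F$ be the vector of histories on $F\subseteq E$. The *leakage* is the mutual information $\Phi(F)=\mathrm I(\boldsymbol I;\boldsymbol O_F)$.

**Lemma 2.1** ([21, Corollary 3.3]). *If $F$ separates $u$ from $v$, then no value of $\boldsymbol O_F$ can occur under both $I_u$ and $I_v$.*

The reason is that two such executions could be spliced along the cut into an execution on the all-zero input in which the targets output 1.

If the components of $G-F$ have sizes $n_i$, it follows that

$$\Phi(F)\ \ge\ \Phi^*(F):=\sum_i\frac{n_i}{n}\log\frac{n}{n_i}.$$

This is the bound established by the proof of [21, Corollary 3.4], whose displayed formula is misprinted.

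**Definition 2.2.** An OR algorithm is *$(k,\epsilon)$-anonymous* if $\Phi(F)\le\Phi^*(F)+\epsilon$ for every $F$ with $|F|\le k$.

From now on the parameters are as in Theorem 1.1. In particular $1\le\ell\le k$ and $n\le m+1\le m^2$.

### 2.3 Connectivity

The *cut* $\partial U$ is the set of edges leaving $U\subseteq V$. A *bond* is a minimal non-empty cut. Every cut is a disjoint union of bonds. In a connected graph, a minimum cut between two nodes is a bond, and deleting a proper subset of a bond leaves the graph connected.

For real $s>0$, the *$s$-strong components* are the maximal node sets that induce $s$-edge-connected subgraphs, where a single node counts as $s$-edge-connected. They partition $V$. The *strength* $s_e$ is the largest $s$ for which $e$ lies inside an $s$-strong component. Clearly $s_e\le\kappa_e$.

We use four classical facts.

- **(F1)** [2] $\sum_e1/s_e\le n-1$.
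- **(F2)** [14] For every integer $j\ge1$, an $s$-edge-connected graph on $n$ nodes has at most $n^{2j}$ cuts of size at most $js$.
- **(F3)** [17, 19] A $2t$-edge-connected graph has $t$ edge-disjoint spanning trees.
- **(F4)** [13] There is a weighted tree on $V$ with the following properties. Deleting a tree edge $ab$ gives the two sides of a minimum $a$–$b$ cut of $G$, whose size is the weight of $ab$. The minimum cut size between any two nodes is the least weight on their tree path.

**Lemma 2.3.** *At most $s(r-1)$ edges run between any $r\ge1$ of the $s$-strong components.*

*Proof.* If $r\ge2$, the union of these components has a cut of fewer than $s$ edges, by maximality. This cut splits no component. Apply induction to its two sides. ∎

Both of our bounds will be expressed through

$$W=W_k(G)=\sum_{e}\min\{1,k/s_e\}^2,\qquad X=\sum_{e:\ \kappa_e\le2k}\min\left\{1,\frac{\ell}{(\kappa_e-k)_+}\right\}.$$

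**Lemma 2.4.** $\Gamma=\Theta(X+\ell W/k)$.

*Proof.* The edges with $\kappa_e\le2k$ contribute between $X/2$ and $X$ to $\Gamma$. Any other edge contributes at most $2k\ell/\kappa_e^2\le2(\ell/k)\min\{1,k/s_e\}^2$. Hence $X/2\le\Gamma\le X+2\ell W/k$.

It remains to bound $W$. Fix $s>0$ and let $N$ be the number of edges with $s_e<s$. At most $N/(2s)$ of the $s$-strong components have $4s$ or more outgoing edges. By Lemma 2.3, at most $N/2$ edges run between those components. Each of the remaining edges with $s_e<s$ has $\kappa_e<4s$. Therefore

$$|\{e:s_e<s\}|\le2\,|\{e:\kappa_e<4s\}|.$$

Put $s=k/\sqrt\tau$ and integrate over $0<\tau<1$. This gives

$$W\le2\sum_e\min\{1,4k/\kappa_e\}^2\le32\sum_e\min\{1,k/\kappa_e\}^2\le32\,\frac k\ell\,\Gamma.\qquad∎$$

For a signed measure $\mu$ on a countable set, we write $\|\mu\|=\sum_x|\mu(x)|$ and $\mu[\varphi]=\sum_x\mu(x)\varphi(x)$.

## 3 Lower Bound of Communication Complexity

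### 3.1 A Single Cut

**Lemma 3.1.** *Let $D$ be finite. Let $\mu_0,\mu_1$ be distributions of a vector $(x_e)_{e\in D}$ whose coordinates range over countable sets containing $\bot$. Suppose that their supports are disjoint and that both give the event $x_e\ne\bot$ probability at most $q_e$. Let $\Delta(F)$ be the total variation distance between their marginals on $F$. If $\boldsymbol F$ contains each $e$ independently with probability $p_e\in(0,1]$, then*

$$\mathrm E\,\Delta(\boldsymbol F)\ \ge\ \exp\left(-2\sum_{e\in D}q_e\frac{1-p_e}{p_e}\right).$$

*Proof.* Put $\psi=(\mu_0-\mu_1)/2$ and $f=\operatorname{sign}\psi$. Since the supports are disjoint, $|\psi|=(\mu_0+\mu_1)/2$.

For $a,b\in\mathbb C^D$, define a linear operator $N_{a,b}$ on measures as a tensor product over the coordinates. On coordinate $e$ it fixes the point mass $\delta_\bot$ and sends $\delta_x$ to $a_e\delta_x+b_e\delta_\bot$ for $x\ne\bot$. It has three properties.

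1. If $|a_e|+|b_e|\le1$ for all $e$, then $N_{a,b}$ does not increase the norm.
2. $N_{a,b}=N_{a/p,\,(b-1+p)/p}\,N_{p,1-p}$, with coordinatewise operations.
3. $\|N_{p,1-p}\psi\|\le\mathrm E\,\Delta(\boldsymbol F)$, because $N_{p,1-p}$ is the average of the maps that blank all coordinates outside $\boldsymbol F$.

Let $r_e=(1-p_e)/p_e$ and define

$$a_e(w)=\frac1{(1+r_ew)^2},\qquad b_e(w)=\frac{(r_ew)^2}{(1+r_ew)^2},\qquad g(w)=(N_{a(w),b(w)}\psi)[f].$$

The function $g$ is a polynomial in the $a_e$ and $b_e$, so it is analytic on $\operatorname{Re}w\ge0$. There $|a_e|+|b_e|\le1$, and hence $|g|\le1$.

Now let $\operatorname{Re}w=1$ and $u=1+r_ew$. Then $u+\bar u=2/p_e$, so

$$b_e-1+p_e=\frac{p_eu^2-2u+1}{u^2}=\frac{1-p_e|u|^2}{u^2}.$$

Since $p_e|u|^2\ge1$, we get $|a_e|+|b_e-1+p_e|=p_e$. The three properties give $|g(w)|\le\mathrm E\,\Delta(\boldsymbol F)$ on this line. By Hadamard's three-lines theorem,

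$$|g(w)|\le(\mathrm E\,\Delta(\boldsymbol F))^w\qquad(0<w<1).$$

As $w\downarrow0$ we have $b_e=O(w^2)$ and $a_e=1-2r_ew+O(w^2)$. Therefore

$$g(w)=\sum_x|\psi(x)|\prod_{e:\,x_e\ne\bot}a_e(w)+O(w^2)\ \ge\ 1-2w\sum_er_eq_e-O(w^2).$$

Raise this to the power $1/w$ and let $w\downarrow0$. ∎

For the rest of this section, fix a $(k,\epsilon)$-anonymous algorithm $\Pi$. We may assume $\beta(\Pi)<\infty$, so that histories are almost surely finite and range over a countable set.

Suppose that $|F|\le k$ and $G-F$ is connected. Then $\Phi(F)\le\epsilon$, so the law of $\boldsymbol O_F$ under any $I_v$ has divergence at most $n\epsilon$ from its unconditional law. By Pinsker's inequality, the laws under any two initiators have total variation distance at most

$$2\sqrt{n\epsilon}\ \le\ \epsilon^{1/4}\ \le\ \zeta:=\min\{1/4,\exp(-\ell/4)\}.\tag{1}$$

Set $q_e=1$ if $e$ is a bridge, and $q_e=\Pr(e\text{ is active})+m^{-2}$ otherwise. Apply (1) to single edges and use $\epsilon^{1/4}\le m^{-2}$. We see that $e$ is active with probability at most $q_e$ under every initiator. Moreover,

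$$\sum_eq_e\le\beta(\Pi)+n.\tag{2}$$

**Lemma 3.2.** *Let $D$ be a bond.*

*a) If $|D|\le k$, then $q_e\ge1/9$ for every $e\in D$.*

*b) If $|D|>k$, then $\sum_{e\in D}\sqrt{q_e}\ge\sqrt{k\ell/128}$.*

*c) If $|D|>k$ and $h=\max\{|D|-k,\lceil\ell\rceil\}$, then fewer than $8h$ edges of $D$ have $q_e<\ell/(128h)$.*

*Proof.* Take two initiators on opposite sides of $D$. By Lemma 2.1, we can apply Lemma 3.1 to the two laws of $\boldsymbol O_D$.

Suppose that, except with probability $\zeta$, the set $\boldsymbol F$ is a proper subset of $D$ with at most $k$ edges. Then (1) gives $\mathrm E\,\Delta(\boldsymbol F)\le2\zeta\le\exp(-\ell/8)$, and so

$$\sum_{e\in D}q_e\frac{1-p_e}{p_e}\ge\frac{\ell}{16}.\tag{3}$$

For a), tap $e$ with probability $1/4$ and the rest of $D$ with certainty. Lemma 3.1 and (1) give $\exp(-6q_e)\le1/4+\zeta\le1/2$.

For b), let $Q=\sum_{e\in D}\sqrt{q_e}$ and $p_e=\min\{1,(k+1)\sqrt{q_e}/(8Q)\}$. Then

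$$\Pr(|\boldsymbol F|>k)\le\frac{((k+1)/8)^{k+1}}{(k+1)!}\le\exp(-k-1)\le\zeta.$$

The left side of (3) is at most $8Q^2/(k+1)$, which gives the claim.

For c), take any $8h$ edges of $D$. Tap each of them with probability $1/2$, and the rest of $D$ with certainty. By Hoeffding's inequality, at least $h$ edges stay untapped except with probability $\exp(-9h/4)\le\zeta$. By (3), the values $q_e$ of the chosen edges add up to at least $\ell/16$. ∎

### 3.2 The Whole Graph

An edge may lie in many bonds, so these constraints cannot simply be added.

**Lemma 3.3.** $\sum_eq_e\ge\ell W/(4608k)$.

*Proof.* Write $c(A)=\sum_{e\in A}\sqrt{q_e}$ and $\gamma=\sqrt{\ell/(128k)}$. By Lemma 3.2 a) and b), every bond satisfies $c(D)\ge\gamma\min\{k,|D|\}$. Decomposing into bonds extends this to every cut.

For $j\ge0$ let $E_j=\{e:s_e<2^jk\}$. Let $d_1,d_2,\dots$ be the numbers of edges leaving the $2^jk$-strong components. Then

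$$2c(E_j)\ge\gamma\sum_i\min\{k,d_i\}\ge\gamma2^{-j}\sum_i\min\{2^jk,d_i\}\ge\gamma2^{-j}|E_j|.$$

For the last step, Lemma 2.3 bounds the number of edges between components with $d_i\ge2^jk$. Every other edge of $E_j$ is counted by some $d_i<2^jk$.

Let $a_e=2^{-j}$ for the least $j$ with $e\in E_j$. Multiply the inequality by $2^{-j}$ and sum over $j$ to obtain

$$4\sum_ea_e\sqrt{q_e}\ge\frac{4\gamma}3\sum_ea_e^2.$$

By Cauchy–Schwarz, $\sum_eq_e\ge(\gamma^2/9)\sum_ea_e^2$. Finally, $a_e\ge\frac12\min\{1,k/s_e\}$. ∎

**Lemma 3.4.** $\sum_eq_e\ge X/256-\ell W/(2k)$.

*Proof.* An edge with $\kappa_e\le k$ has $q_e\ge1/9$ by Lemma 3.2 a).

Take the tree of (F4). Assign each edge $e$ with $k<\kappa_e\le2k$ to a lightest tree edge on the path between its ends. The bond $D$ of that tree edge contains $e$ and has size $\kappa_e$. If $A$ is the set assigned to one such tree edge, Lemma 3.2 c) gives

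$$\sum_{e\in A}q_e\ge(|A|-8h)\frac{\ell}{128h}\ge\frac{|A|}{256}\min\left\{1,\frac{\ell}{|D|-k}\right\}-\frac{\ell}{16}.$$

It therefore suffices to show that at most $8W/k$ tree edges have weight in $(k,2k]$.

Contract all tree edges of weight above $2k$, which partitions $V$ into classes. An edge of $G$ between two classes has $s_e\le\kappa_e\le2k$, so there are at most $4W$ such edges. The tree edges of weight in $(k,2k]$ form a forest on the classes. Each class touched by this forest has more than $k$ outgoing edges in $G$. Hence the forest touches at most $8W/k$ classes, and it has at most that many edges. ∎

Together, Lemmas 3.3 and 3.4 give $\sum_eq_e=\Omega(X+\ell W/k)$. With (2) and Lemma 2.4, this proves the lower bound in Theorem 1.1.

## 4 Upper Bound of Communication Complexity

### 4.1 Pads

A *pad protocol* ignores the inputs, runs for a fixed number of rounds, and gives each node a bit $z_v$ such that $\sum_vz_v=0\pmod2$. Its *cost* is its expected number of messages. Put $\chi_U=(-1)^{\sum_{v\in U}z_v}$. The protocol *hides $U$ from $F$* if $\mathrm E(\chi_U\mid\boldsymbol O_F)=0$.

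We can run independent pad protocols one after another and add their pads modulo 2. The conditional expectations then multiply, so the sum hides $U$ from $F$ whenever one of the summands does.

In the *dense protocol* on $E'\subseteq E$, one end of each edge of $E'$ draws a uniform bit and sends a message if the bit is 1. Both ends add the bit to their pads. This costs $|E'|/2$ and hides $U$ from $F$ whenever $\partial U\cap E'\not\subseteq F$.

The next lemma is Chaum's argument [8] in the present model.

**Lemma 4.1.** *A pad protocol of cost $b$ yields an OR algorithm with $\beta\le b+2n$. This algorithm has $\Phi(F)=\Phi^*(F)$ for each $F$ from which the protocol hides every $U$ with $\partial U\not\subseteq F$.*

*Proof.* On input $I$, add up the bits $z_v+I(v)$ along a fixed spanning tree and broadcast the sum. This is the parity of the input. If it is 1, output 1. Otherwise compute the OR openly along the tree. The second case never occurs with a single initiator.

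Condition on the histories of the pad protocol on $F$. The Fourier transform of the law of $z$ is supported on unions of components of $G-F$. So $z+I_u$ and $z+I_v$ have the same law when $u$ and $v$ lie in one component. All later messages are functions of $z+I$. Hence the law of the view depends only on the initiator's component, whose entropy is $\Phi^*(F)$. ∎

### 4.2 Exact Case

Replace the uniform bits of the dense protocol by bits that equal 1 with a small probability $q$. A cut with $d$ untapped edges then keeps a bias of $(1-2q)^d$. To cancel it, we let a root occasionally dictate the bits on that cut. The correction must not expose any other cut, so it has to be corrected in turn. The proof below shows that this recursion has small total mass.

For a binary vector $y$, write $\operatorname{par}(y)=(-1)^{\sum_iy_i}$. We use two lemmas on signed measures, proved in the Appendix.

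**Proposition 4.2.** *Let $t$ be a positive integer and let $C$ be a $4t$-edge-connected graph with at most $m$ edges. Partition its nodes into two or more blocks, and let $E'$ be the set of edges between blocks. Suppose that*

$$q:=\frac{64k^2}{t^2}+\frac{10\ln m}{t}\le\frac14.$$

*Then some pad protocol on $C$ of cost at most $2q|E'|$ hides every non-empty proper union of blocks from every set of at most $k$ edges.*

*Proof.* Let $H$ be the graph obtained by contracting the blocks. It has edge set $E'$, is $4t$-edge-connected, and has at most $m$ nodes. For $Y\subseteq V(H)$, let $d(Y)$ be the number of edges of $H$ leaving $Y$.

The hypotheses give $16k\le t\le m/4$. So Lemma A.1 supplies measures $A,B,\bar B$ on $\{0,1\}^t$ with norms at most

$$L:=m\exp(32k^2/t).$$

**The protocol.** Fix a root, a representative of each block, and, by (F3), $t$ edge-disjoint spanning trees of $C$. A *table* is a binary matrix with $t$ rows and two kinds of columns:

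- a *link* for each pair of blocks;
- an *order* $(D,\xi)$ for each non-empty $D\subseteq E'$ and each $\xi\in\{0,1\}^D$.

An order is *issued* if its column is non-zero. We use only tables whose issued orders have disjoint sets $D$.

The root samples a table from a distribution to be constructed. It sends row $i$ along tree $i$ on a fixed schedule, unless that row is zero. Every node then knows the table.

Next, each $e\in E'$ receives a bit $x_e$. An issued order $(D,\xi)$ sets $x_D=\xi$. Every other $x_e$ is drawn by a designated end of $e$ and equals 1 independently with probability $q$. In both cases the designated end sends a fixed message if $x_e=1$, and both ends add $x_e$ to their pads. Finally, the sum modulo 2 of each link column is added to the pads of the two representatives.

The pads sum to zero. The histories on any $k$ edges are determined by at most $k$ rows and at most $k$ bits $x_e$.

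**The induction hypothesis.** Call a non-empty set $Y\subseteq V(H)$ a *cell* if $H[Y]$ is $t$-edge-connected. A *table on $Y$* has only the links inside $Y$ and the orders on edges of $H[Y]$. It generates bits on the edges of $H[Y]$ by the rule above.

A *test* $\varphi$ is the indicator that at most $k$ specified rows and at most $k$ specified bits take specified values. For $U\subseteq Y$, let $\chi_U$ be the product of $(-1)^{x_e}$ over the edges, and of $\operatorname{par}$ over the link columns, that join $U$ to $Y\setminus U$. For $Y=V(H)$ this agrees with Section 4.1.

Given a signed measure $S$ on the tables on $Y$, put

$$S\langle\varphi,U\rangle=\sum_MS(M)\,\mathrm E(\varphi\chi_U\mid\text{the table is }M).$$

Let $\delta_0$ be the unit mass on the zero table. We claim that each cell $Y$ has a signed measure $S_Y$ and a non-negative measure $P_Y$ such that, for every test $\varphi$:

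1. $S_Y\langle\varphi,\varnothing\rangle=\delta_0\langle\varphi,\varnothing\rangle$;
2. $S_Y\langle\varphi,U\rangle=P_Y\langle\varphi,U\rangle=0$ whenever $\varnothing\ne U\subsetneq Y$;
3. $P_Y\ge|S_Y|$ and $P_Y\ge\delta_0$;
4. $\|P_Y\|\le1+4m^{-4}L^{d(Y)/t-4}$.

We use induction on $|Y|$. If $|Y|=1$, take $S_Y=P_Y=\delta_0$.

**The correction for one cut.** Let $|Y|\ge2$. Fix an unordered partition $\{U,Y\setminus U\}$ into non-empty sets, and let $D$ be the set of edges between them. Since $|D|\ge t$ and $\sqrt q\ge8k/t$, Lemma A.2 gives a signed measure $\sigma$ on $\{0,1\}^D$.

Let $Y_1,\dots,Y_r$ be the $t$-strong components of $H[U]$ together with those of $H[Y\setminus U]$. They are smaller cells. Choose $r-1$ links that join these cells into a tree, in such a way that exactly one of them, the *special link*, joins $U$ to $Y\setminus U$.

For each $\xi\in\{0,1\}^D$, form the product of the following measures:

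- $A$ on the column $(D,\xi)$;
- $\operatorname{par}\cdot B$ on the special link;
- $B$ on each of the other $r-2$ chosen links;
- $S_{Y_i}$ on the columns of $Y_i$, for each $i$.

These sets of columns are disjoint, and all other columns are set to zero. Let $Z_U$ be the sum of these products with coefficients $\sigma(\xi)$. Since $A(0)=0$, the term indexed by $\xi$ always has $x_D=\xi$.

Define $\bar Z_U$ in the same way from $|\sigma|$, $|A|$, the measure $\bar B$ on all $r-1$ links, and the measures $P_{Y_i}$. Then $\bar Z_U\ge|Z_U|$.

We show that, for every $U'\subseteq Y$,

$$Z_U\langle\varphi,U'\rangle=\begin{cases}\delta_0\langle\varphi,U\rangle&\text{if }U'\in\{U,Y\setminus U\},\\0&\text{otherwise.}\end{cases}\tag{4}$$

Both $\varphi$ and $\chi_{U'}$ are products over columns and edges. So each term of $Z_U\langle\varphi,U'\rangle$ factors over the cells $Y_i$, the remaining columns and the remaining edges.

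If $U'$ splits some $Y_i$, the factor of that cell vanishes by property 2. Suppose instead that $U'$ is a union of the $Y_i$. By Lemma A.1, the product of the link factors vanishes unless the special link crosses $U'$ and no other chosen link does. Since the chosen links form a tree, this forces $U'\in\{U,Y\setminus U\}$.

In that case, the factors of the order and of the chosen links take their values at the zero column, by Lemma A.1. The factor of each $Y_i$ is the same as under $\delta_0$, by property 1. The remaining edges outside $D$ are distributed as under $\delta_0$. Summing over $\xi$, the edges of $D$ contribute $\sigma[\operatorname{par}\cdot\varphi_D]$, where $\varphi_D$ is the part of the test on $x_D$. By Lemma A.2, this too equals its value under $\delta_0$. This proves (4).

The same factorization gives

$$\bar Z_U\langle\varphi,U'\rangle=0\qquad(\varnothing\ne U'\subsetneq Y),\tag{5}$$

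because such a set $U'$ either splits some $Y_i$ or is crossed by a chosen link.

**The inductive step.** Summing over the unordered partitions, define

$$S_Y=\delta_0-\sum_UZ_U,\qquad P_Y=S_Y+2\sum_U\bar Z_U.$$

Properties 1 and 2 follow from (4) and (5). Property 3 holds because $P_Y\ge\delta_0+\sum_U\bar Z_U\ge|S_Y|$. Property 1 with $\varphi=1$ shows that $S_Y$ has total mass 1, so

$$\|P_Y\|=1+2\sum_U\|\bar Z_U\|.$$

Each $Y_i$ is a non-empty proper subset of $V(H)$, so $d(Y_i)\ge4t$. Property 4 then gives $\|P_{Y_i}\|\le L^{d(Y_i)/t-3}$. Applying Lemma 2.3 to $H[U]$ and to $H[Y\setminus U]$, we get

$$\sum_id(Y_i)\le d(Y)+2|D|+2t(r-2).$$

The number $r$ of cells now cancels:

$$\|\bar Z_U\|\le\exp(-q|D|)\,L^r\prod_iL^{d(Y_i)/t-3}\le\exp(-q|D|)\,L^{2|D|/t}\,L^{d(Y)/t-4}=m^{-8|D|/t}L^{d(Y)/t-4}.$$

Group the cuts of $H[Y]$ by $j=\lfloor|D|/t\rfloor\ge1$. By (F2),

$$\sum_Um^{-8|D|/t}\le\sum_{j\ge1}m^{2j+2-8j}\le2m^{-4}.$$

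This proves property 4.

**Conclusion.** Take $Y=V(H)$, and let the root sample from $P_Y/\|P_Y\|$. Property 2 is the required hiding property. Since $d(Y)=0$, properties 3 and 4 show that the table is non-zero with probability at most $4m^{-4}$. No execution sends more than $2m$ messages. So the cost is at most $q|E'|+8m^{-3}\le2q|E'|$. ∎

**Theorem 4.3.** *Let $G$ be a graph, possibly disconnected, with $n$ nodes and at most $m$ edges. There is a pad protocol of cost $O(W_k(G)+n\log m)$ that hides $U$ from $F$ whenever $|F|\le k$ and $\partial U\not\subseteq F$.*

*Proof.* Run the dense protocol on the edges with $s_e<4k$. This costs at most $8W_k(G)$.

For each $t\in\{k,2k,4k,\dots\}$, consider each $4t$-strong component $C$ that contains more than one $8t$-strong component. Use the latter as blocks. Then $E'$ consists of the edges of $C$ with $4t\le s_e<8t$.

If $q\le1/4$, run the protocol of Proposition 4.2 on $C$. Otherwise run the dense protocol on $E'$. It also costs at most $2q|E'|$, and it hides the same sets because every cut of $C$ has more than $k$ edges.

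Add all these pads. The sets $E'$ are disjoint, and each $e\in E'$ satisfies

$$q\le\frac{4096k^2}{s_e^2}+\frac{80\ln m}{s_e}.$$

The bound on the cost follows from (F1).

Now let $|F|\le k$ and $\partial U\not\subseteq F$. Take an edge of largest strength in $\partial U$. If its strength is below $4k$, the first dense protocol hides $U$. Otherwise the edge lies in one of the sets $E'$, for some $t$ and $C$. By maximality, $U$ splits no $8t$-strong component. So $U$ meets $C$ in a non-empty proper union of blocks, which the protocol on $C$ hides. ∎

### 4.3 Approximate Case

When some leakage is allowed, we first pass to a random subgraph that avoids most of the taps. Sampling edges according to strength or connectivity is a standard tool in graph sparsification [2, 12]. We need the following simple form.

**Lemma 4.4.** *Let $R$ be a positive integer. Keep each edge $e$ of an $n$-node graph independently with probability at least $\min\{1,R/\kappa_e\}$, where $\kappa_e$ refers to that graph. Then the components are unchanged, except with probability at most $n(3/4)^R$.*

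*Proof.* The kept set stochastically dominates the union of $R$ independent samples, each taken with probabilities $1/\kappa_e$. Reveal these samples in turn. Call a component of the current union *unfinished* if some edge of the graph leaves it.

If $d$ edges leave it, each of them has $\kappa_e\le d$. So the next sample contains one of them with probability at least $1-(1-1/d)^d\ge1/2$. The components that receive such an edge merge in groups of at least two. Hence each sample multiplies the expected number of unfinished components by at most $3/4$. ∎

*Proof of the upper bound in Theorem 1.1.* By Lemma 2.4, it suffices to achieve $\beta=O(X+\ell W/k+n\log m)$. Let $R=\lceil16\ell\rceil\le17\ell$. If $R\ge k$, Theorem 4.3 and Lemma 4.1 already do so. This includes the case $\epsilon=0$.

Assume that $R<k$, so that $\ell=\ln(1/\epsilon)$, and put $\rho=R/k$. A fixed node draws two spanning subgraphs, with all choices independent, and broadcasts them along a spanning tree.

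- $G_1$ contains each edge with probability $\rho$.
- $G_2$ contains each edge that has $\kappa_e\le2k$ with probability $\min\{1,R/(\kappa_e-k)_+\}$.

Run the protocol of Theorem 4.3 on $G_1$ with $2R$ in place of $k$, and run the dense protocol on $G_2$. Add the pads and apply Lemma 4.1.

**Leakage.** Fix $F$ with $|F|\le k$. Call $(G_1,G_2)$ *good* if $G_1$ contains at most $2R$ edges of $F$, and $(G_1\cup G_2)-F$ has the same components as $G-F$. For a good pair, every cut that is not contained in $F$ has an untapped edge in $G_1$ or $G_2$. It is therefore hidden, and the conditional leakage is $\Phi^*(F)$.

By Chernoff's bound, the first condition fails with probability at most $\exp(-R/3)\le\epsilon^4$. An edge $e\notin F$ has connectivity at least $\kappa_e-k$ in $G-F$, so Lemma 4.4 applies to $G-F$. The second condition thus fails with probability at most $n(3/4)^R\le n\epsilon^4$. Since the subgraphs are independent of $\boldsymbol I$,

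$$\Phi(F)\le\mathrm I(\boldsymbol I;\boldsymbol O_F\mid G_1,G_2)\le\Phi^*(F)+(n+1)\epsilon^4\log n\le\Phi^*(F)+\epsilon.$$

**Cost.** The expected number of edges of $G_2$ is at most $17X$. It remains to bound $\mathrm E\,W_{2R}(G_1)$. An edge with $s_e\le k$ contributes at most $\rho$.

If $s_e>k$, consider the $s_e$-strong component containing $e$. By Chernoff's bound, a cut of this component with size in $[js_e,(j+1)s_e)$ keeps fewer than $\rho s_e/2$ edges with probability at most $\exp(-jR/8)\le m^{-16j}$. By (F2), the probability that this happens for some cut is at most

$$\sum_{j\ge1}n^{2j+2}m^{-16j}\le\frac1m.$$

Outside this event, $e$ has strength at least $\rho s_e/2$ in $G_1$ whenever it is kept. So its expected contribution is at most $\rho(4k/s_e)^2+1/m$. Altogether,

$$\mathrm E\,W_{2R}(G_1)\le16\rho W+1=O(\ell W/k+1).\qquad∎$$

## 5 Discussion

### 5.1 Tightness of the Bounds

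**The leakage bound.** Zheng [21, Section 5.1] asks whether one algorithm can attain $\Phi^*(F)$ for every $F$. The dense protocol on $E$ does so by Lemma 4.1, a fact that is essentially Chaum's. Theorem 1.1 with $\epsilon=0$ describes the cost of attaining it for all sets of at most $k$ edges.

**The secret sharing bound.** Consider a scheme for a one-bit secret with an even number $m$ of shares, in which any $m/2$ shares reveal nothing and all $m$ determine the secret. The lower bound of 2 on the sum of the share entropies in [21, Section 4.2] is far from the truth.

To see this, apply Lemma 3.1 with $p_e=1/16$, taking $\bot$ to be the most likely value of each share and $q_e$ the probability of any other value. Since $\Pr(|\boldsymbol F|>m/2)\le2^{-m}$, we get $\sum_eq_e\ge m\ln2/30$. Share $e$ has entropy at least $-\log(1-q_e)\ge q_e/\ln2$. So the sum is at least $m/30$, while additive sharing achieves $m/2+1$. A linear bound for this special case can also be deduced from the small-error approximation of AND in [7].

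**The remaining gap.** We have not optimized the constants. We do not know whether the additive $O(n\log m)$ can be replaced by $O(n)$. The theorem also leaves open the range $\epsilon>m^{-8}$.

### 5.2 Other Issues

**Limitations of the algorithm.** The savings are in expectation, and a rare execution sends many messages. We make no claim that the root's distribution can be sampled efficiently. As in [21], anonymity is required only when there is one initiator, although the output is correct on every input.

**Random taps.** Our guarantee holds for each fixed set of at most $k$ edges. Lemma 3.1 also applies when every edge of the network is tapped independently with a fixed probability. Proposition 4.2 does not extend directly to that setting, since such an adversary is likely to see nearly all of the spanning trees.

## A Appendix

In both lemmas, $\varphi$ ranges over the functions that depend on at most $k$ coordinates. The squared kernel in the first proof is taken from the dual polynomial for AND of Bogdanov, Mande, Thaler and Williamson [6].

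**Lemma A.1.** *Let $t\ge8k$. There are signed measures $A,B$ and a measure $\bar B\ge|B|$ on $\{0,1\}^t$, all of norm at most $2(t+1)\exp(32k^2/t)$, such that $A(0)=0$ and*

$$A[\varphi]=B[\varphi]=\varphi(0),\qquad B[\operatorname{par}\cdot\varphi]=\bar B[\operatorname{par}\cdot\varphi]=0.$$

*Proof.* Let $K_j(y)=\sum_{|J|\le j}(-1)^{\sum_{i\in J}y_i}$ and $N_j=K_j(0)$. Under the uniform distribution, $\mathrm E(K_jf)=f(0)$ for every $f$ of degree at most $j$. In particular $\mathrm E\,K_j^2=N_j$.

Put $h=\lfloor t/2\rfloor$, $a=h-k$ and $b=h-2k$. Define

$$B=\frac{K_aK_b}{2^tN_b},\qquad\bar B=\frac{K_a^2+K_b^2}{2^{t+1}N_b},\qquad A=(1-\operatorname{par})B.$$

Clearly $\bar B\ge|B|$ and $A(0)=0$. The function $K_b\varphi$ has degree at most $a$, so $B[\varphi]=\varphi(0)$. The functions $B\varphi$ and $\bar B\varphi$ have degree at most $2a+k<t$, so they are orthogonal to $\operatorname{par}$. This also gives $A[\varphi]=\varphi(0)$.

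Finally, $\|A\|\le2\|\bar B\|$ and

$$\|\bar B\|\le\frac{N_a}{N_b}\le(t+1)\frac{\binom th}{\binom tb}=(t+1)\prod_{i=b+1}^{h}\frac{t-i+1}{i}\le(t+1)\left(1+\frac{16k}t\right)^{2k}.$$

The last step uses $t-2i+1\le4k$ and $i\ge t/4$. ∎

For real $\theta$, let $\nu_\theta$ be the product measure on $\{0,1\}^D$ in which each coordinate gives weight $\theta$ to 1 and weight $1-\theta$ to 0.

**Lemma A.2.** *Let $0<q\le1/4$ and $|D|\sqrt q\ge3k$. There is a signed measure $\sigma$ on $\{0,1\}^D$ such that*

$$\|\sigma\|\le\exp(-q|D|),\qquad\sigma[\operatorname{par}\cdot\varphi]=\nu_q[\operatorname{par}\cdot\varphi].$$

*Proof.* Put $\tau=q/(1-2q)\le2q$. Checking one coordinate at a time gives $\operatorname{par}\cdot\nu_q=(1-2q)^{|D|}\nu_{-\tau}$.

The map $\theta\mapsto\nu_\theta[\varphi]$ is a polynomial of degree at most $k$. Lagrange interpolation at the points $\theta_j=(1-\cos(j\pi/k))/2$, for $0\le j\le k$, gives

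$$\nu_{-\tau}[\varphi]=\sum_jc_j\,\nu_{\theta_j}[\varphi],$$

where $c_j$ does not depend on $\varphi$ and has sign $(-1)^j$. The Chebyshev polynomial $T_k(1-2\theta)$ equals $(-1)^j$ at $\theta_j$. Hence

$$\sum_j|c_j|=T_k(1+2\tau)\le T_k(\cosh2\sqrt\tau)\le\exp(2k\sqrt\tau)\le\exp(3k\sqrt q)\le\exp(q|D|).$$

Take $\sigma=(1-2q)^{|D|}\operatorname{par}\cdot\sum_jc_j\nu_{\theta_j}$. It satisfies the required identity. Each $\nu_{\theta_j}$ is a probability measure, so $\|\sigma\|\le\exp(-2q|D|+q|D|)$. ∎
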